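\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{The Bayes Factor and the Likelihood Ratio\\ When the Evidence Grows with the Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In forensic identification of source, the Bayes Factor approaches the true likelihood ratio as the background database grows. Ommen and Saunders formulated this result for fixed evidence and a fixed parametric model. This article removes both restrictions. For the common-source problem in a smooth hierarchical model with $n$ database subjects, we show that the ratio of the two statistics is $1+O_P(n^{-1/2})$ when the two evidence samples share a source, whatever their sizes $N_b$ and $N_c$. When they do not, the ratio tends to one if $\min(N_b,N_c)^2=o(n+N_b+N_c)$, and this condition cannot be weakened in general. A companion result covers the specific-source problem. For the two-level normal model, we also let the number of features $d$ grow and obtain a necessary and sufficient condition, which for same-source evidence is $d^2=o(n)$. When it holds and $d\ge3$, credible intervals for the likelihood ratio are asymptotically exact confidence intervals. When it fails, no statistic recovers the likelihood ratio locally uniformly.
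\end{abstract}

\section{Introduction}

A forensic scientist who wants to report the strength of a comparison can choose between two statistics. The likelihood ratio compares the competing explanations at the true parameter values, which are unknown. The Bayes Factor averages over those values and can be computed, but it depends on a prior. The usual reassurance is that a large background database makes the choice unimportant. Ommen and Saunders \cite{OS19} made this precise through consistency theorems and an approximate credible interval; see also \cite{OS21}. In their results the database is the only thing that grows. In practice a database may hold a few dozen subjects, while an instrument can record many features many times on the items in a case. It then matters how large the database must be \emph{relative to the evidence}. The purpose of this article is to answer that question, which to our knowledge has not been settled before. The answer depends strongly on which explanation is true.

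Section~\ref{models} describes the two model selection problems, and Section~\ref{methods} defines the statistics. Section~\ref{results} states the results, first for evidence of arbitrary size in general hierarchical models and then for a growing number of features in the normal model. Section~\ref{example} applies them to the design of a glass study. All proofs are in the appendices.

\section{Non-Nested Model Selection}\label{models}

Both problems use a database $\mathbf{X_a}$ of $n$ independent subjects with $N_w$ measurements each. A subject has a latent value $a$ with density $g_\eta$. Given $a$, its measurements are independent with density $k(x|a,\psi)$. Thus $\theta_a=(\eta,\psi)$ consists of a between-source and a within-source parameter, and a set $\mathbf x$ of measurements on one random subject has density
\[
f(\mathbf x|\theta_a)=\int\prod_i k(x_i|a,\psi)\,g_\eta(a)\,da .
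\]

\subsection{Common-Source Models}

The evidence consists of two samples $\mathbf{x_b}$ and $\mathbf{x_c}$, of sizes $N_b$ and $N_c$. Model $M_1$ attributes them to one random subject, and model $M_2$ to two independent subjects. With $\theta=\theta_a$, the likelihoods of the evidence are
\[
L_1(\theta)=f(\mathbf{x_b},\mathbf{x_c}|\theta_a),\qquad
L_2(\theta)=f(\mathbf{x_b}|\theta_a)f(\mathbf{x_c}|\theta_a).
\]

\subsection{Specific-Source Models}

Here $\mathbf{x_b}$ is a sample of size $N_b$ from a known source with density $f_b(x|\theta_b)$. Model $M_1$ attributes $\mathbf{x_c}$ to that source, and model $M_2$ to a random subject. With $\theta=(\theta_a,\theta_b)$,
\[
L_1(\theta)=\prod_{i=1}^{N_c}f_b(x_{c,i}|\theta_b),\qquad L_2(\theta)=f(\mathbf{x_c}|\theta_a).
\]

\subsection{Discussion}

Limits are taken as $n\to\infty$. Unless stated otherwise, $N_b$ and $N_c$ are arbitrary sequences of positive integers, so they may stay bounded or grow much faster than $n$. For general hierarchical models we use classical smoothness conditions. A family of densities $p_y$, with $y$ in a compact convex subset of a Euclidean space, is \emph{regular} at an interior point $y_0$ if the following hold.
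\begin{itemize}
\item No other value of $y$ gives the same distribution as $y_0$.
\item The function $\log p_y(x)$ is three times continuously differentiable in $y$. Its derivatives of orders one to three are bounded by an envelope $F(x)$ that is square integrable under $p_{y_0}$.
\item At $y_0$ the score has mean zero and the Hessian has mean $-I$, with $I$ positive definite.
\end{itemize}
Condition (R) will mean that the model and $N_w$ are fixed; that $\eta$, $\psi$ and $a$ range over compact convex sets; that the family describing one database subject is regular at the true value $(\eta_0,\psi_0)$; that $\log g_\eta(a)$ is continuously differentiable in $(\eta,a)$; and that the prior densities are bounded above and away from zero. The normal model of Section~\ref{normal} needs no compactness.

\section{Methods}\label{methods}

\subsection{The Likelihood Ratio}

The likelihood ratio function is $\lambda(\theta)=L_1(\theta)/L_2(\theta)$, and the true likelihood ratio is $\lambda_0=\lambda(\theta_0)$. With growing evidence $\lambda_0$ usually tends to zero or infinity, so we measure error by ratios.

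Let $P_\theta$ be the law of all data that are treated as random. We call a statistic $T_n$ \emph{locally uniformly consistent} if $T_n/\lambda(\theta_n)\to1$ in $P_{\theta_n}$-probability for every sequence $\theta_n$ such that the Kullback--Leibler divergence $\KL(P_{\theta_0},P_{\theta_n})$ is bounded. Some uniformity is needed in any impossibility result, to exclude the statistic that simply guesses $\theta_0$. Every event $A$ satisfies $P_{\theta_0}(A)\log\{1/P_{\theta_n}(A)\}\le \KL(P_{\theta_0},P_{\theta_n})+\log2$. Hence, if a locally uniformly consistent statistic exists, then along every such sequence
\begin{equation}\label{flat}
\lambda(\theta_n)/\lambda_0\to1\quad\text{in }P_{\theta_0}\text{-probability}.
\end{equation}

\subsection{The Bayes Factor}

As in \cite{OS19}, the prior $\Pi$ is the same under both models, and $\theta_a$ and $\theta_b$ are independent under it. Let $\Pi_0$ be the posterior given the data of known origin, which are $\mathbf{X_a}$ in the common-source problem and $(\mathbf{X_a},\mathbf{x_b})$ in the specific-source problem. The Bayes Factor, and the posterior given all the data under $M_j$, are
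\[
\beta=\frac{\int L_1\,d\Pi_0}{\int L_2\,d\Pi_0},\qquad
d\Pi_j=\frac{L_j\,d\Pi_0}{\int L_j\,d\Pi_0}\quad(j=1,2).
\]

\section{Relationships between the LR and the BF}\label{results}

The definitions give $d\Pi_1/d\Pi_2=\lambda/\beta$. Thus, for every measurable set $A$,
\begin{equation}\label{identity}
\beta\,\Pi_1(A)=\int_A\lambda\,d\Pi_2 .
\end{equation}
In particular $\beta=\int\lambda\,d\Pi_2$ and $1/\beta=\int\lambda^{-1}d\Pi_1$, which are the identities of \cite{OS19}. Jensen's inequality applied to each gives
\begin{equation}\label{jensen}
\int\log\lambda\,d\Pi_2\le\log\beta\le\int\log\lambda\,d\Pi_1 .
\end{equation}
Bounds of this kind are familiar from the computation of normalizing constants \cite{GM}. Br\"ummer and Swart \cite{BS} discuss the gap between the Bayes Factor and averaged log likelihood ratios in forensic reporting.

\subsection{Asymptotic Results}

The consistency theorems of \cite{OS19} assume the Bernstein--von Mises conditions, a consistent maximum likelihood estimator, and boundedness of $\lambda$ near $\theta_0$. Their proof passes through the total variation distance between a normal law and a point mass, which does not tend to zero. We therefore begin with an exact version of those theorems. It covers both problems, with $N_b=n$ in the specific-source problem as in \cite{OS19}.

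\begin{quote}
\begin{prop}[Consistency for Fixed Evidence]\label{fixed}
Fix the evidence. Suppose that the data of known origin, with the prior proportional to $L_2\,d\Pi$, satisfy the Bernstein--von Mises conditions listed in Appendix~\ref{appA}. Suppose that $\lambda$ is bounded near $\theta_0$ and $\int L_1\,d\Pi<\infty$. Then $\beta\to\lambda_0$ in probability if and only if, for every cube $R$, the average of $\lambda(\theta_0+h/\sqrt n)$ over $h\in R$ tends to $\lambda_0$.
\end{prop}
\end{quote}
Appendix~\ref{appA} contains the proof. Continuity of $\lambda$ at $\theta_0$ is enough, a jump at $\theta_0$ destroys consistency, and the maximum likelihood estimator plays no part.

We now release the evidence. The next theorem is stated conditionally on the latent values of the true sources.

\begin{quote}
\begin{thm}[Common-Source Consistency for Evidence of Any Size]\label{cs}
Assume (R). Let $\mathbf{x_b}$ and $\mathbf{x_c}$ be samples from $k(\cdot|a_b,\psi_0)$ and $k(\cdot|a_c,\psi_0)$, independent of each other and of the database. Suppose that the family $k$ is regular at $(a_b,\psi_0)$ and $(a_c,\psi_0)$. Put $m=n+N_b+N_c$.
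\begin{enumerate}
\item[(a)] If $a_b=a_c$, then $\log(\beta/\lambda_0)=O_P(n^{-1/2})$, with no restriction on $N_b$ or $N_c$.
\item[(b)] If $a_b\ne a_c$ and $\min(N_b,N_c)=o(\sqrt m)$, then
\[
\log(\beta/\lambda_0)=O_P\left(\frac1{\sqrt n}+\frac{\min(N_b,N_c)}{\sqrt m}\right).
\]
\item[(c)] Let $a_b\neq a_c$, $N_c/N_b\to w\in(0,\infty)$ and $\liminf N_c/\sqrt m>0$. Define
\[
J(a,\psi)=\KL\{k(\cdot|a_b,\psi_0),k(\cdot|a,\psi)\}+w\KL\{k(\cdot|a_c,\psi_0),k(\cdot|a,\psi)\}.
\]
If $J(\cdot,\psi_0)$ has a unique minimizer $a_*$ and $\nabla_\psi J(a_*,\psi_0)\ne0$, then no statistic is locally uniformly consistent.
\end{enumerate}
\end{thm}
\end{quote}

\begin{quote}
\begin{thm}[Specific-Source Consistency for Growing Evidence]\label{ss}
Assume (R), and let $f_b$ be regular at the true $\theta_b$. Suppose that $\log k$ and $\log f_b$ are continuously differentiable in their parameters, with gradients bounded by a function that is integrable under the law of one measurement in $\mathbf{x_c}$. If $\mathbf{x_c}$ comes from the specific source, put $\rho=\sqrt{N_c/N_b}+N_c/\sqrt n$. If it comes from $k(\cdot|a_c,\psi_0)$, with $k$ regular at $(a_c,\psi_0)$, put $\rho=N_c/\sqrt{N_b}+\sqrt{N_c/n}$. In either case, $\log(\beta/\lambda_0)=O_P(\rho)$ whenever $\rho\to0$.
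\end{thm}
\end{quote}
Both theorems are proved in Appendix~\ref{appB}.

Theorem~\ref{cs}(a) cannot be obtained by treating the numerator and denominator separately. Once the evidence is as large as the database, it moves the posterior of $\psi$, and $\int L_j\,d\Pi_0$ need not be close to $L_j(\theta_0)$. The two errors cancel because the difference between the sources is orthogonal to $\psi$ when the sources coincide. The closest earlier observation is due to Kass and Vaidyanathan \cite{KV}, who showed that a Bayes Factor is insensitive to a fixed prior on an orthogonal nuisance parameter. Here $\Pi_0$ concentrates at a rate unrelated to $N_b$ and $N_c$, and the comparison is with a point mass.

The gradient condition in part (c) says that pooling two different sources distorts the within-source parameter. It holds for a normal $k$ with unknown variance, because pooling inflates the variance.

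\subsection{A Growing Number of Features}\label{normal}

The standard model for trace evidence is the two-level normal model of Aitken and Lucy \cite{AL}, in which $a\sim\mathcal N_d(\mu,B)$ and $x|a\sim\mathcal N_d(a,W)$. We consider the common-source problem with independent priors of the type used in \cite{OS19}:
\[
\mu\sim\mathcal N_d(\mu_*,\Lambda),\qquad B\sim \mathrm{IW}(S_B,k_B),\qquad W\sim\mathrm{IW}(S_W,k_W).
\]
The inverse Wishart density $\mathrm{IW}(S,k)$ is proportional to $(\det B)^{-(k+d+1)/2}e^{-\tr(SB^{-1})/2}$. Everything may now depend on $n$, including $d$, $N_w$, the prior and $\theta_0=(\mu_0,B_0,W_0)$.

Let $\bar x_b$ and $\bar x_c$ be the two evidence means and $\bar x$ the pooled mean. Put $N=N_b+N_c$, $z=(N_bN_c/N)^{1/2}(\bar x_b-\bar x_c)$ and $V_k=B+W/k$. With $\phi$ denoting the normal density,
\begin{equation}\label{normalLR}
\lambda(\theta)=\left(\frac{N_bN_c}{N}\right)^{d/2}
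\frac{\phi(\bar x;\mu,V_N)\,\phi(z;0,W)}{\phi(\bar x_b;\mu,V_{N_b})\,\phi(\bar x_c;\mu,V_{N_c})}.
\end{equation}
We treat $\bar x_b$ and $\bar x_c$ as given vectors. The residuals about them are independent of the means and have the same law under both models, so we treat the residuals as random along with the database. Define
\[
\nu=n(N_w-1)+N_b+N_c-2,\qquad Q=z^TW_0^{-1}z,\qquad
\rho_n=\frac d{\sqrt n}+\frac Q{\sqrt\nu}.
\]
Thus $\nu$ counts the within-source degrees of freedom, and $Q$ measures the discrepancy between the two samples. We assume the following for a fixed constant $K$.
\begin{enumerate}
\item[(N1)] $N_w\ge2$ and $0\prec W_0\preceq B_0$.
\item[(N2)] The priors are proper, with $k_B,k_W\le Kd$, $\;e^{-Kd}B_0\preceq S_B\preceq KdB_0$, $\;S_W\preceq KdW_0$, $\;\Lambda\succeq B_0/(Kd)$ and $(\mu_*-\mu_0)^T\Lambda^{-1}(\mu_*-\mu_0)\le Kd$.
\item[(N3)] $d/K\le(\bar x_i-\mu_0)^TB_0^{-1}(\bar x_i-\mu_0)\le Kd$ for $i=b,c$.
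\end{enumerate}
Condition (N1) asks that sources vary at least as much as repeated measurements do, and it puts no upper limit on the ratio. If the means are drawn from either model, (N3) holds with probability as close to one as desired when $K$ is large.

\begin{quote}
\begin{thm}[Exact Condition for Consistency]\label{iff}
Under (N1)--(N3), the following are equivalent:
\begin{enumerate}
\item[(i)] $d^2=o(n)$ and $Q^2=o(\nu)$, that is, $\rho_n\to0$;
\item[(ii)] the Bayes Factor is locally uniformly consistent;
\item[(iii)] some statistic is locally uniformly consistent.
\end{enumerate}
\end{thm}
\end{quote}

To describe the error, let $\sigma_n^2=\nabla\log\lambda(\theta_0)^T\,\mathcal I_n^{-1}\,\nabla\log\lambda(\theta_0)$, where $\mathcal I_n$ is the Fisher information in the random part of the data. This is the Cram\'er--Rao bound for $\log\lambda_0$.

\begin{quote}
\begin{thm}[Limiting Distribution of the Bayes Factor]\label{clt}
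Assume (N1)--(N3), $d^2=o(n)$ and $Q^2=O(\nu)$. Then $\log(\beta/\lambda_0)=O_P(\rho_n)$. If also $d\ge3$, then $\sigma_n\asymp\rho_n$ and
\[
\frac{\log(\beta/\lambda_0)-\sigma_n^2/2}{\sigma_n}\rightsquigarrow\mathcal N(0,1).
\]
\end{thm}
\end{quote}
These two theorems are proved in Appendix~\ref{appC}.

Under $M_1$, $Q$ is $\chi^2_d$ and $\nu\ge n$, so the condition reduces to $d^2=o(n)$ for all $N_w$, $N_b$ and $N_c$. Under $M_2$, $Q$ is a weighted sum of independent $\chi_1^2$ variables. It has the order of its mean in probability, by Markov's inequality and the bound $Ee^{-tQ/EQ}\le(1+2t)^{-1/2}$. The condition then becomes
\[
d^2=o(n)\qquad\text{and}\qquad\min(N_b,N_c)\tr(W_0^{-1}B_0)=o(\sqrt\nu).
\]

This range goes beyond that of a normal approximation to the whole posterior. Even a Wishart matrix is close in total variation to its normal approximation only when $d^3=o(n)$ \cite{BDER}. We instead shift the parameter in a single direction, a device taken from the work of Castillo and Rousseau \cite{CR} on functionals. Gao and Zhou \cite{GZ} used it for functionals of one covariance matrix, including quadratic forms and the log determinant. The present problem also requires control of a non-conjugate posterior under the wrong model, with evidence that changes with $n$.

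\subsection{Bayesian Credible Intervals for the LR}

The interval theorem of \cite{OS19} concerns posterior probability only, and its authors caution against reading it as a statement about the true likelihood ratio. In the normal model, a credible interval does admit that reading throughout the range in which $\lambda_0$ can be recovered.

\begin{quote}
\begin{thm}[Frequentist Coverage of Credible Intervals]\label{ci}
Assume (N1)--(N3), $d\ge3$ and $\rho_n\to0$, and fix $0<\alpha<1$. Under either $\Pi_1$ or $\Pi_2$, the equal-tailed $1-\alpha$ credible interval for $\lambda$ has endpoints
\[
\beta\left\{1\pm\Phi^{-1}(1-\alpha/2)\,\sigma_n+o_P(\sigma_n)\right\}.
\]
It contains $\beta$ with probability tending to one, and it contains $\lambda_0$ with probability tending to $1-\alpha$.
\end{thm}
\end{quote}
The proof is in Appendix~\ref{appD}.

\section{Example}\label{example}

The glass example in \cite{OS19} uses $n=14$ background windows with $N_w=5$ fragments each. Take the $d=3$ log ratios of \cite{AL}, and compare two windows with five fragments each. Then $\nu=64$ and $\rho_n\approx0.80+Q/8$. A comparison of matching items has $Q$ near $3$, whereas a strong exclusion has large $Q$, because $\log\lambda_0$ contains the term $-Q/2$.

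Lemma~\ref{size} shows that $\sigma_n=Q/\sqrt{2\nu}+O(d/\sqrt n)$. For the illustrative value $Q=50$ the first term is $4.4$, and reducing it to $0.1$ would take $\nu=125{,}000$. These samples are too small for the limit theorems to be numerically reliable, and we have not reanalyzed the data. Still, the predicted asymmetry is visible in Table~1 of \cite{OS19}. The posterior standard deviation there is $0.32$ times the Bayes Factor for the matching window, but about $19$ and $14$ times the Bayes Factor for the other two.

The two parts of $\rho_n$ call for different remedies. Measuring more fragments per window reduces $Q/\sqrt\nu$. For a given set of features, only more windows reduce $d/\sqrt n$.

\section{Conclusions}

Agreement between the Bayes Factor and the likelihood ratio does not require fixed evidence or a fixed number of features. In the common-source problem, evidence from a single source may be arbitrarily large, while evidence from different sources is subject to a square-root limit. For the two-level normal model, one explicit quantity decides whether the likelihood ratio can be recovered, and the Bayes Factor recovers it whenever any statistic does. For the specific-source problem we have given sufficient conditions in fixed dimension only.

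\appendix

\section{Proof for Fixed Evidence}\label{appA}

The Bernstein--von Mises conditions for an i.i.d.\ sample are: differentiability in quadratic mean at $\theta_0$ with nonsingular information $I$; uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\delta$ for each $\delta>0$; and a proper prior that has a density near $\theta_0$, continuous and positive at $\theta_0$. Under these conditions the total variation distance between the posterior of $\sqrt n(\theta-\theta_0)$ and $\mathcal N(\Delta_n,I^{-1})$ tends to zero in probability, where $\Delta_n\rightsquigarrow\mathcal N(0,I^{-1})$. The tests $\varphi_n$ can be chosen with size tending to zero and type II error at most $e^{-cn}$ \cite[Theorem 10.1 and Lemma 10.3]{VDV}.

\begin{proof}[Proof of Proposition~\ref{fixed}]
Let $d\widetilde\Pi\propto L_2\,d\Pi$, and let $R_n(\theta)$ be the likelihood of the data of known origin divided by its value at $\theta_0$. Choose $\delta$ so that $\lambda$ is bounded on $|\theta-\theta_0|\le\delta$. By Fubini's theorem,
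\[
E\Big[(1-\varphi_n)\int_{|\theta-\theta_0|>\delta}\lambda R_n\,d\widetilde\Pi\Big]\le e^{-cn}\int\lambda\,d\widetilde\Pi=O(e^{-cn}).
\]
Uniformly over $|\theta-\theta_0|\le1/n$, the total variation distance between $P_\theta$ and $P_{\theta_0}$ tends to zero. The same is true of any mixture of these laws. Hence $\int R_n\,d\widetilde\Pi\ge\frac12\widetilde\Pi(|\theta-\theta_0|\le1/n)$ with probability tending to one, and this bound is only polynomially small. So the region $|\theta-\theta_0|>\delta$ contributes $o_P(1)$ to $\beta=\int\lambda\,d\Pi_2$.

Put $\lambda_n(h)=\lambda(\theta_0+h/\sqrt n)1\{|h|\le\delta\sqrt n\}$ and $F_n(y)=\int\lambda_n\,d\mathcal N(y,I^{-1})$. The $\lambda_n$ are uniformly bounded, so $\beta=F_n(\Delta_n)+o_P(1)$. Every subsequence has a further subsequence along which $\lambda_n$ converges weak-$*$ in $L^\infty$ to some $\lambda_\infty$. The $F_n$ are uniformly Lipschitz, so along it they converge locally uniformly to $F(y)=\int\lambda_\infty\,d\mathcal N(y,I^{-1})$. Thus $\beta\rightsquigarrow F(\Delta)$ with $\Delta\sim\mathcal N(0,I^{-1})$. This limit equals $\lambda_0$ exactly when $F\equiv\lambda_0$. By completeness of the normal location family, that happens exactly when $\lambda_\infty=\lambda_0$ almost everywhere. Consistency is therefore equivalent to weak-$*$ convergence of $\lambda_n$ to $\lambda_0$. For a bounded sequence, this is equivalent to convergence of the averages over all cubes.
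\end{proof}

\section{Consistency Proofs}\label{appB}

In this appendix $c$ and $C$ are positive constants, and $\xi\ge1$ is a tight sequence of random variables that does not depend on the parameter. All three may change from line to line.

\begin{lem}\label{quad}
Let $\ell$ be the log likelihood of $N\ge1$ observations from $p_{y_0}$ in a family that is regular at $y_0$. Then, for all $y$,
\[
-\xi(1+N|y-y_0|^2)\le\ell(y)-\ell(y_0)\le\xi-cN|y-y_0|^2 .
\]
\end{lem}
\begin{proof}
The score at $y_0$ is at most $\xi\sqrt N$, and the derivatives of orders one to three are at most $\xi N$ everywhere. Taylor's theorem gives the lower bound, and also the upper bound when $N$ is bounded. Let $N\to\infty$. The Hessian at $y_0$ is $-N\{I+o_P(1)\}$, and the third derivatives are at most $N\{EF+o_P(1)\}$. So there is a fixed $\delta>0$ such that, with probability tending to one,
\[
\ell(y)-\ell(y_0)\le\xi\sqrt N|y-y_0|-2cN|y-y_0|^2\le\xi^2/(4c)-cN|y-y_0|^2
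\]
for $|y-y_0|\le\delta$. On the rest of the compact parameter set, identifiability and the uniform law of large numbers give $\ell(y)-\ell(y_0)\le-cN$ with probability tending to one.
\end{proof}

\begin{lem}\label{mom}
Let $y_0$ be an interior point of a fixed compact set, and let $q(y)=\sum_iN_i|y_i-y_{0,i}|^2$ with all $N_i\ge1$. Suppose that a density on this set is proportional to $e^V$, where $-b-\xi q\le V\le b-cq$ and $b\ge1$. Then $Eq^r\le\xi b^r$ for $r=1,2$. The conclusion persists if $V$ is replaced by $V+Y$, where $\sup|Y|/(1+q)=o_P(1)$.
\end{lem}
\begin{proof}
In the coordinates $\sqrt{N_i}(y_i-y_{0,i})$ the set contains a fixed ball about the origin, so the normalizing constant is at least $e^{-b-C\xi}$. Hence $\Pr(q>t)\le C\exp(2b+C\xi-ct/2)$, and integration over $t$ gives the moments. With probability tending to one, $V+Y$ satisfies bounds of the same form with $c/2$ in place of $c$.
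\end{proof}

\begin{proof}[Proof of Theorem~\ref{cs}]
For (a) and (b), assume by symmetry that $N_c\le N_b$. Put $\kappa=1$ in case (a) and $\kappa=N_c$ in case (b). Define
\[
\rho=n^{-1/2}+\kappa m^{-1/2},\quad x=m|\psi-\psi_0|^2,\quad q=n|\eta-\eta_0|^2+x,\quad Y=\log(\lambda/\lambda_0).
\]

\emph{Step 1: the gradient of $\log\lambda$.} Let $\ell_b(a,\psi)$ and $\ell_c(a,\psi)$ be the log likelihoods of the two samples. For fixed $\theta$, let $E_b$, $E_c$ and $E_{bc}$ be expectations over $a$ under the densities proportional to $e^{\ell_b}g_\eta$, $e^{\ell_c}g_\eta$ and $e^{\ell_b+\ell_c}g_\eta$. Differentiation under the integral gives
\begin{equation}\label{grad}
\nabla_\eta Y=(E_{bc}-E_b-E_c)\nabla_\eta\log g_\eta,\qquad
\nabla_\psi Y=(E_{bc}-E_b)\nabla_\psi\ell_b+(E_{bc}-E_c)\nabla_\psi\ell_c .
\end{equation}
In particular $|\nabla_\eta Y|\le C$.

Let $I$ be the information matrix of $k$ at $(a_b,\psi_0)$, and put $A=I_{\psi a}I_{aa}^{-1}$. Take a smooth function $\chi(a)$ that equals one near $a_b$ and vanishes near the boundary of the latent space. For $i=b,c$ define
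\[
U_i(a,\psi)=\nabla_\psi\ell_i-\chi(a)A\nabla_a\ell_i .
\]
Under any density proportional to $e^\ell g_\eta$, integration by parts gives $E[\chi\nabla_a\ell]=-E[\nabla\chi+\chi\nabla_a\log g_\eta]$, which is bounded by a constant. Therefore
\begin{equation}\label{grad2}
\nabla_\psi Y=(E_{bc}-E_b)U_b+(E_{bc}-E_c)U_c+O(1).
\end{equation}
By the choice of $A$, the matrix $\nabla_aU_b(a_b,\psi_0)$ is a sum of $N_b$ centered, square integrable, independent terms. The second derivatives of $U_b$ are at most $\xi N_b$. Hence $|\nabla_aU_b(a,\psi)|\le\xi(\sqrt{N_b}+N_b|a-a_b|+N_b|\psi-\psi_0|)$, and so
\begin{equation}\label{U}
|U_b(a,\psi)-U_b(a_b,\psi)|\le\xi(1+x+N_b|a-a_b|^2).
\end{equation}
The term $U_b(a_b,\psi)$ does not depend on $a$ and cancels in \eqref{grad2}. Lemmas~\ref{quad} and~\ref{mom}, with $b=\xi(1+x)$, give $E_bN_b|a-a_b|^2\le\xi(1+x)$.

In case (a), the analogue of \eqref{U} holds for $U_c$ with the same $A$, because $a_c=a_b$. The two lemmas also bound $E_cN_c|a-a_b|^2$ and $E_{bc}(N_b+N_c)|a-a_b|^2$ by $\xi(1+x)$. In case (b) we use instead
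\begin{equation}\label{crude}
|U_c(a,\psi)|\le\xi N_c,\qquad|\ell_c(a,\psi)-\ell_c(a_c,\psi_0)|\le\xi N_c .
\end{equation}
Lemma~\ref{mom}, with $b=\xi(N_c+x)$, then gives $E_{bc}N_b|a-a_b|^2\le\xi(N_c+x)$. In both cases \eqref{grad2} yields $|\nabla_\psi Y|\le\xi(\kappa+x)$ for every $\theta$. Integrating from $\theta_0$,
\begin{equation}\label{Y}
|Y|\le\xi\big(\rho\sqrt q+x^{3/2}m^{-1/2}\big)\le\xi\rho(1+q^2).
\end{equation}

\emph{Step 2: the two posteriors.} The law $\Pi_2$ is the marginal of a joint posterior for $\theta$ and two latent values $a,a'$. Apply Lemma~\ref{quad} to the database and to each sample. The joint posterior then satisfies the hypothesis of Lemma~\ref{mom}, with $b=\xi$ and the quadratic form $q+N_b|a-a_b|^2+N_c|a'-a_c|^2$. Hence $\int q^2d\Pi_2\le\xi$. In case (a) the same argument, with one latent value, gives $\int q^2d\Pi_1\le\xi$.

In case (b), $\lambda=E_be^{\ell_c}/\int e^{\ell_c}g_\eta\,da$, so \eqref{crude} gives $|Y|\le\xi N_c$. Since $\min(x^{3/2}m^{-1/2},N_c)\le x(N_c/m)^{1/3}$, the first inequality in \eqref{Y} gives
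\[
|Y|\le\xi\{\rho+(N_c/m)^{1/3}\}(1+q)=o_P(1)(1+q).
\]
As $d\Pi_1\propto e^Yd\Pi_2$, the last part of Lemma~\ref{mom} again gives $\int q^2d\Pi_1\le\xi$. Now \eqref{jensen} and \eqref{Y} show that $|\log(\beta/\lambda_0)|\le\xi\rho$. This proves (a) and (b).

\emph{Step 3: part (c).} Put $\Gamma=\nabla_\psi J(a_*,\psi_0)$ and $\theta_n=(\eta_0,\psi_0+\Gamma/\sqrt m)$. By regularity, $\KL(P_{\theta_0},P_{\theta_n})\le Cm|\theta_n-\theta_0|^2$ is bounded. Both sample sizes tend to infinity, so the uniform law of large numbers applies to the log likelihood ratios and their gradients. Uniformly on the segment from $\theta_0$ to $\theta_n$, the laws defining $E_b$, $E_c$ and $E_{bc}$ therefore concentrate at $a_b$, $a_c$ and $a_*$. The mean scores vanish at the true values, so \eqref{grad} gives $\nabla_\psi Y=-N_b\{\Gamma+o_P(1)\}$ on this segment. Thus $Y(\theta_n)=-N_bm^{-1/2}\{|\Gamma|^2+o_P(1)\}$, and \eqref{flat} fails.
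\end{proof}

\begin{proof}[Proof of Theorem~\ref{ss}]
Put $Y_j=\log\{L_j(\theta)/L_j(\theta_0)\}$. Let $\delta_1$ and $\delta_2$ be the distances of $\theta_b$ and $\theta_a$ from their true values, and put $q_1=N_b\delta_1^2$ and $q_2=n\delta_2^2$. The envelope condition gives $|Y_j|\le\xi N_c\delta_j$ for both $j$. If $M_j$ generated $\mathbf{x_c}$, we have the better bound
\[
|Y_j|\le\xi(\sqrt{N_c}\,\delta_j+N_c\delta_j^2).
\]
For $j=1$ this is Taylor's theorem. For $j=2$ we have $|\nabla_\eta Y_2|\le C$ and, by Lemmas~\ref{quad} and~\ref{mom},
\[
|\nabla_\psi Y_2|=|E_c\nabla_\psi\ell_c|\le\xi\big(\sqrt{N_c}+N_cE_c|a-a_c|+N_c\delta_2\big)\le\xi\big(\sqrt{N_c}+N_c\delta_2\big).
\]
In every case, then, $|Y_j|\le\xi\rho(1+q_j)$. As in \eqref{jensen}, $\log\int e^{Y_j}d\Pi_0$ lies between $\int Y_j\,d\Pi_0$ and $\int Y_j\,d\Pi_j$. Both integrals are $O_P(\rho)$ by the two lemmas. The result follows from $\beta/\lambda_0=\int e^{Y_1}d\Pi_0/\int e^{Y_2}d\Pi_0$.
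\end{proof}

\section{Proofs for a Growing Number of Features}\label{appC}

Constants in this appendix depend only on $K$ and, where one is assumed, on the bound for $Q^2/\nu$. We write $\rho=\rho_n$ and $\sigma=\sigma_n$. The problem is invariant under affine maps of the measurements, so we take $\mu_0=0$, $B_0=I$ and $W_0=\mathrm{diag}(w_i)$ with $w_i\le1$.

The random data are equivalent to two independent blocks. Block 1 consists of the $n_1=n$ subject means, which are $\mathcal N(\mu,T)$ with $T=B+W/N_w$. Block 2 consists of $n_2=\nu\ge n$ orthonormal within-source contrasts, which are $\mathcal N(0,W)$. Multiply the blocks by $T_0^{-1/2}$ and $W_0^{-1/2}$, so that both are standard normal under $\theta_0$. Write the law in block $s$ as $\mathcal N(\Omega_s^{-1}\omega_s,\Omega_s^{-1})$ with $\Omega_s=I+\Delta_s$. We use the natural parameters $\vartheta_s=(\Delta_s,\omega_s)$, so that $\vartheta=(\vartheta_1,\vartheta_2)=0$ is the truth. Vector components are absent in block 2. Define
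\[
\langle\vartheta_s,\vartheta_s'\rangle=\tfrac12\tr(\Delta_s\Delta_s')+\omega_s^T\omega_s',\qquad
|\vartheta_s|^2=\langle\vartheta_s,\vartheta_s\rangle,
\]
\[
\|\vartheta_s\|=\max(\|\Delta_s\|_{\rm op},|\omega_s|),\qquad
\|\vartheta_s\|_*=\|\Delta_s\|_{\rm tr}+|\omega_s|,\qquad\|\vartheta\|=\max_s\|\vartheta_s\|.
\]

Let $Z_s$ be the average of $(I-yy^T,y)$ over the observations $y$ in block $s$. The log likelihood of the block, relative to the truth, is $n_s\{\langle Z_s,\vartheta_s\rangle-\mathcal K(\vartheta_s)\}$, where
\[
\mathcal K(\vartheta_s)=\tfrac12\big(\tr\Omega_s-d-\log\det\Omega_s+\omega_s^T\Omega_s^{-1}\omega_s\big)
\]
is the Kullback--Leibler divergence for one observation. The variable $\langle Z_s,H_s\rangle$ has mean zero and variance $|H_s|^2/n_s$. The function $\mathcal K$ is convex and is comparable to $|\vartheta_s|^2$ on $|\vartheta_s|\le1/2$, with absolute constants. Hence
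\begin{equation}\label{Klower}
\mathcal K(\vartheta_s)\ge c\min(|\vartheta_s|^2,|\vartheta_s|).
\end{equation}
Let $p_j$ be the Lebesgue density of $\Pi_j$ in these coordinates. Let $\mathcal U=\{\|\vartheta\|\le c_0\}$, where $c_0$ is a sufficiently small constant.

\begin{lem}\label{deriv}
For $\vartheta\in2\mathcal U$ and any direction $H=(H_1,H_2)$,
\begin{gather}
|\partial_H\log\lambda|\le C(d\|H\|+Q\|H_2\|),\qquad|\partial_H^2\log\lambda|\le Cd\|H\|^2,\label{dl}\\
\Big|\partial_H\log p_j-\sum_sn_s\langle Z_s-\vartheta_s,H_s\rangle\Big|
\le C\sum_s(n_s\|\vartheta_s\|^2+d)\|H_s\|_*+1\{j=1\}\,Q\|H_2\|.\label{dp}
\end{gather}
\end{lem}
\begin{proof}
We have $T=T_0^{1/2}\Omega_1^{-1}T_0^{1/2}$, $\mu=T_0^{1/2}\Omega_1^{-1}\omega_1$, $W=W_0^{1/2}\Omega_2^{-1}W_0^{1/2}$ and $B=T-W/N_w$, with $W_0\preceq I\preceq T_0\preceq\frac32I$. For small $c_0$, the matrices $B$ and $V_k$, $k\ge1$, lie between $I/2$ and $3I$ on $2\mathcal U$. The first and second derivatives of $\mu$, $B$, $V_k$ and the inverse matrices are finite sums of products of bounded factors with one or two components of $H$. They are therefore at most $C\|H\|$ and $C\|H\|^2$ in operator norm. The first derivatives are also at most $C\sum_s\|H_s\|_*$ in trace norm.

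By (N3), $\bar x_b$, $\bar x_c$ and $\bar x$ have squared length at most $Kd$. So each of the three log densities in \eqref{normalLR} that involves some $V_k$ has first and second derivatives at most $Cd\|H\|$ and $Cd\|H\|^2$. With $\tilde z=W_0^{-1/2}z$, so that $|\tilde z|^2=Q$, the fourth is
\begin{equation}\label{zterm}
\log\phi(z;0,W)=\text{constant}+\tfrac12\log\det\Omega_2-\tfrac12\tilde z^T\Delta_2\tilde z .
\end{equation}
Its last term is linear in $\Delta_2$, and \eqref{dl} follows.

The Jacobian of $(\mu,B,W)$ with respect to $\vartheta$ is proportional to $(\det\Omega_1)^{-d-2}(\det\Omega_2)^{-d-1}$. Thus the log prior density is a sum of log determinants with coefficients $O(d)$, traces against matrices of operator norm $O(d)$, and a quadratic in $\mu$ with gradient $O(d)$, all by (N2). Its derivative is at most $Cd\sum_s\|H_s\|_*$. Finally, the gradient of $\mathcal K$ for $\langle\cdot,\cdot\rangle$ is
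\[
\big(I-\Omega_s^{-1}-\Omega_s^{-1}\omega_s\omega_s^T\Omega_s^{-1},\ \Omega_s^{-1}\omega_s\big),
\]
which differs from $\vartheta_s$ by at most $C\|\vartheta_s\|^2$ in the norm $\|\cdot\|$. This gives \eqref{dp}.
\end{proof}

Define $g_s$ by $\partial_H\log\lambda(0)=\sum_s\langle g_s,H_s\rangle$. Then $\sigma^2=\sum_s|g_s|^2/n_s$. By \eqref{dl} and the duality of the operator and trace norms, $\|g_1\|_*\le Cd$ and $\|g_2\|_*\le C(d+Q)$. Hence the direction $v_s=g_s/(n_s\rho)$ satisfies
\begin{equation}\label{v}
\|v_s\|_*\le Cn_s^{-1/2}.
\end{equation}

\begin{lem}\label{size}
We have $\sigma=Q/\sqrt{2\nu}+O(d/\sqrt n)$. If $d\ge3$, then also $\sigma\ge cd/\sqrt n$, and so $\sigma\asymp\rho$.
\end{lem}
\begin{proof}
By \eqref{zterm} and the preceding proof, $\|g_2+\tilde z\tilde z^T\|_*\le Cd$. Since $|\tilde z\tilde z^T|^2=Q^2/2$, the first claim follows.

For the second, assume $N_b\ge N_c$, and evaluate all matrices at $\theta_0$. Put $u=V_N^{-1}\bar x$, $u_b=V_{N_b}^{-1}\bar x_b$ and $u_c=V_{N_c}^{-1}\bar x_c$. Move $B$ in the direction $ee^T$, where $|e|=1$, with $\mu$ and $W$ fixed. The corresponding $H$ has $H_2=0$ and $|H_1|\le1$. The derivative of $\log\lambda$ is $e^TGe/2$, where
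\[
G=G_1+R,\qquad G_1=uu^T-u_bu_b^T-u_cu_c^T,\qquad R=V_{N_b}^{-1}+V_{N_c}^{-1}-V_N^{-1}.
\]
Hence $\sigma\ge\|G\|_{\rm op}/(2\sqrt n)$.

Fix a coordinate $i$, and put $x=N_b/w_i$ and $y=N_c/w_i$, so that $x\ge y\ge1$. The matrix $R$ is diagonal, with
\[
R_{ii}=\frac x{1+x}+\frac y{1+y}-\frac{x+y}{1+x+y}\in[1/3,1],
\]
because this expression increases in each variable. Since $d\ge3$, we can take $e$ orthogonal to $u_b$ and $u_c$, which gives $\|G\|_{\rm op}\ge1/3$. Next,
\[
u_i=\frac{(1+x)u_{b,i}+(1+y)u_{c,i}}{1+x+y},\qquad(1+x)^2+\tfrac54(1+y)^2\le(1+x+y)^2 .
\]
The inequality holds because the difference of its two sides is at least $(y-1)(7y+5)/4$. By the Cauchy--Schwarz inequality, $u_i^2\le u_{b,i}^2+\frac45u_{c,i}^2$. Therefore $\tr G_1\le-|u_c|^2/5\le-d/(20K)$. Since $G_1$ has rank at most three,
\[
\|G\|_{\rm op}\ge\max\{1/3,\ d/(60K)-1\}\ge cd.\qedhere
\]
\end{proof}

For the next lemma and the proof of Theorem~\ref{clt}, assume $\varepsilon=d/\sqrt n\to0$ and $Q=O(\sqrt\nu)$. Put
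\[
t=\varepsilon^{-1/4},\qquad r_s=t\sqrt{d/n_s},\qquad\mathcal S=\{\vartheta:\|\vartheta_s\|\le r_s\text{ for }s=1,2\}.
\]
We have $E|Z_s|^2\le2d^2/n_s$. The standard operator norm bound for a normal sample covariance matrix \cite[Theorem 4.6.1]{Ver} gives $\|Z_s\|=O_P(\sqrt{d/n_s})$. So the event
\[
\mathcal E=\big\{|Z_s|\le td/\sqrt{n_s}\text{ and }\|Z_s\|\le\sqrt{td/n_s}\text{ for }s=1,2\big\}
\]
has probability tending to one. The estimates below are uniform on $\mathcal E$.

\begin{lem}\label{conc}
On $\mathcal E$, $\Pi_j(\mathcal S^c)=o(\varepsilon)$ for $j=1,2$.
\end{lem}
\begin{proof}
\emph{Step 1: the mass outside $\mathcal U$.} Write $\mathcal K_s=\mathcal K(\vartheta_s)$. We first bound the prior, the Jacobian and the densities in \eqref{normalLR}, relative to their values at the truth, over the whole parameter space.

Each density involving a $V_k$ is at most $e^{Cd}(\det B)^{-1/2}$ times its true value. Let $b_i$ be the eigenvalues of $B$. By (N2), these densities and the prior for $B$ contribute to $\log\{p_j(\vartheta)/p_j(0)\}$ at most
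\[
Cd^2+\tfrac12\sum_{i=1}^d\big(-\tau\log b_i-e^{-Kd}/b_i\big),\qquad\tau=k_B+d+1+j\le Cd .
\]
Each summand is at most $Cd$ if $b_i\ge3/8$, and it is always at most $\tau\log(\tau e^{Kd})\le Cd^2$. On any subspace where $T\succeq\frac34T_0$ and $W\preceq\frac32W_0$, we have $B\succeq I-\frac34W_0/N_w\succeq\frac38I$. By the min--max principle, the number of $b_i$ below $3/8$ is therefore at most the number of eigenvalues of $\Omega_1$ above $4/3$ plus the number of eigenvalues of $\Omega_2$ below $2/3$. That total is at most $C(\mathcal K_1+\mathcal K_2)$.

Also $|\log\det\Omega_s|\le C(d+\mathcal K_s)$, which controls the remaining determinants. The exponential factors in the priors for $W$ and $\mu$ contribute at most $Cd^2$. The last term of \eqref{zterm} contributes at most $Q|\vartheta_2|$. Adding the block likelihoods and using \eqref{Klower}, we obtain for large $n$
\begin{align*}
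\log\frac{p_j(\vartheta)}{p_j(0)}
&\le Cd^2+\sum_s\big\{Ctd\sqrt{n_s}\,|\vartheta_s|-(n_s-Cd^2)\mathcal K_s\big\}\\
&\le Ct^2d^2-2c_1\sum_sn_s\min(|\vartheta_s|^2,|\vartheta_s|),
\end{align*}
where the second line uses $td/\sqrt n\to0$.

Change variables to $h_s=\sqrt{n_s}\,\vartheta_s/(td)$. On the product of the unit balls $|h_s|\le1$, the form of the block likelihoods and the bounds in the proof of Lemma~\ref{deriv} give $\log\{p_j(\vartheta)/p_j(0)\}\ge-Ct^2d^2$. Outside $\mathcal U$, one half of the negative term in the last display is at most $-cn$. The other half is at most $-A\sum_s(|h_s|-1)$, where $A=c_1t^2d^2$. In dimension $p\le2d^2\le A$, the integral of $e^{-A|h|}$ is $p!A^{-p}\le1$ times the volume of the unit ball. Consequently,
\[
\Pi_j(\mathcal U^c)\le\exp(Ct^2d^2-cn)\le e^{-cn/2}=o(\varepsilon).
\]

\emph{Step 2: the mass of $\mathcal U\setminus\mathcal S$.} Fix $s$. Take a $1/4$-net of the unit sphere in $\mathbb R^d$ with at most $9^d$ points $e$. Consider the directions $H=(\pm ee^T,0)$ in block $s$ and, if $s=1$, also $H=(0,\pm e)$. They satisfy $\|H\|=\|H\|_*=1$ and $|H|\le1$. For every $\vartheta_s$, one of them has $\langle\vartheta_s,H\rangle\ge\|\vartheta_s\|/4$. Let
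\[
\mathcal A_H=\{\vartheta\in\mathcal U:\|\vartheta_s\|>r_s,\ \langle\vartheta_s,H\rangle\ge\|\vartheta_s\|/4\}.
\]
For $\vartheta\in\mathcal A_H$ and $0\le h\le r_s/8$, we have $\langle\vartheta_s-hH,H\rangle\ge\|\vartheta_s\|/8$ and $\|\vartheta_s-hH\|\le2\|\vartheta_s\|$. Moreover $n_s\|Z_s\|+d=o(n_sr_s)$ and $Q=o(n_2r_2)$. By \eqref{dp},
\[
\frac{\partial}{\partial h}\log p_j(\vartheta-hH)\ge n_s\|\vartheta_s\|\{1/8-Cc_0-o(1)\}\ge n_sr_s/16 .
\]
Translating $\mathcal A_H$ by $-r_sH/8$ preserves Lebesgue measure and multiplies the density by at least $e^{t^2d/128}$. Hence $\Pi_j(\mathcal A_H)\le e^{-t^2d/128}$. A union bound gives $\Pi_j(\mathcal U\setminus\mathcal S)\le6\cdot9^de^{-t^2d/128}\le e^{-t}=o(\varepsilon)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Fix any sequence of data in $\mathcal E$. Passing to subsequences, we may assume that the bounded sequences $\rho$ and $\sigma/\rho$ converge. Put
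\[
\zeta=\sum_s\langle g_s,Z_s\rangle,\qquad X(\vartheta)=\frac1\rho\Big(\sum_s\langle g_s,\vartheta_s\rangle-\zeta\Big).
\]
By \eqref{dl}, the second-order Taylor remainder of $\log\lambda$ on $2\mathcal S$ is $O(dr_1^2)=O(\varepsilon^{3/2})$. Thus
\begin{equation}\label{lin}
\log(\lambda/\lambda_0)=\zeta+\rho X+o(\rho)\quad\text{uniformly on }2\mathcal S .
\end{equation}

Let $u$ range over a bounded set of real numbers. By \eqref{v}, $\|uv_s\|=o(r_s)$, so $\mathcal S\subset2\mathcal S+uv\subset3\mathcal S$. Integrate \eqref{dp}, with $j=2$, from $\vartheta\in2\mathcal S$ to $\vartheta+uv$. The accumulated error is at most $C\sum_s(n_sr_s^2+d)n_s^{-1/2}=O(t^2\varepsilon)=o(1)$. Therefore
\[
\log\frac{p_2(\vartheta+uv)}{p_2(\vartheta)}=-uX(\vartheta)-\frac{u^2\sigma^2}{2\rho^2}+o(1).
\]
Let $E^*$ denote expectation under $\Pi_2$ conditioned on $2\mathcal S$. Exponentiate the last display and integrate against $p_2$ over $2\mathcal S$. Both $\Pi_2(2\mathcal S)$ and $\Pi_2(2\mathcal S+uv)$ tend to one by Lemma~\ref{conc}, so
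\begin{equation}\label{mgf}
E^*e^{-uX}=\exp\{u^2\sigma^2/(2\rho^2)+o(1)\},
\end{equation}
locally uniformly in $u$.

It follows that $\log E^*e^{\rho X}=\sigma^2/2+o(\rho)$. If $\rho$ has a positive limit, take $u=-\rho$ in \eqref{mgf}. If $\rho\to0$, then \eqref{mgf} implies that $E^*X\to0$ and that $E^*[X^2e^{|X|}]$ is bounded. In that case $E^*e^{\rho X}=1+o(\rho)$ and $\sigma^2=o(\rho)$.

Now apply \eqref{identity} with $A=2\mathcal S$. Both posterior probabilities of this set are $1-o(\rho)$, by Lemma~\ref{conc}. Together with \eqref{lin}, this gives
\begin{equation}\label{expansion}
\log(\beta/\lambda_0)=\zeta+\sigma^2/2+o_P(\rho).
\end{equation}
Unconditionally, $\zeta$ has mean zero and variance $\sigma^2\le C\rho^2$, which proves the first claim. It is a sum of independent centered quadratic polynomials in normal variables, each with variance at most $\sigma^2/n$. The fourth moment of such a polynomial is at most an absolute constant times its squared variance. Lyapunov's theorem therefore gives $\zeta/\sigma\rightsquigarrow\mathcal N(0,1)$. When $d\ge3$, Lemma~\ref{size} makes the remainder in \eqref{expansion} $o_P(\sigma)$.
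\end{proof}

\begin{proof}[Proof of Theorem~\ref{iff}]
Suppose (i) holds. By Theorem~\ref{clt}, $\beta/\lambda_0\to1$ in $P_{\theta_0}$-probability. Let $\theta_n$ have coordinates $\vartheta$ with $\sum_sn_s\mathcal K(\vartheta_s)$ bounded. Then $|\vartheta_s|=O(n_s^{-1/2})$ by \eqref{Klower}, and $\log\{\lambda(\theta_n)/\lambda_0\}=O(\rho)$ by \eqref{dl}. Furthermore,
\[
E_{\theta_0}\big(dP_{\theta_n}/dP_{\theta_0}\big)^2=\exp\sum_sn_s\{\mathcal K(2\vartheta_s)-2\mathcal K(\vartheta_s)\}
\]
is bounded. By the Cauchy--Schwarz inequality, convergence in $P_{\theta_0}$-probability implies convergence in $P_{\theta_n}$-probability. This proves (ii), and (ii) implies (iii) trivially.

Suppose (i) fails, and pass to a subsequence on which $\rho$ is bounded away from zero. On it, $\sigma\ge c\rho$ for large $n$ by Lemma~\ref{size}. For $d\le2$ this follows from the first claim of the lemma, since then $d/\sqrt n\to0$. Let $\theta_n$ have coordinates $v$. Lemmas~\ref{deriv} and~\ref{size} and the bound \eqref{v} place no restriction on $d$ or $Q$. So $\theta_n$ is a valid parameter for large $n$, the divergence $\sum_sn_s\mathcal K(v_s)$ is bounded, and
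\[
\log\{\lambda(\theta_n)/\lambda_0\}=\sigma^2/\rho+O(d/n)\ge c\rho-C\rho/\sqrt n .
\]
This contradicts \eqref{flat}, so (iii) fails.
\end{proof}

\section{Credible Interval Proof}\label{appD}

\begin{proof}[Proof of Theorem~\ref{ci}]
Here $\sigma\asymp\rho\to0$. By \eqref{lin} and \eqref{expansion},
\[
\sigma^{-1}\log(\lambda/\beta)=\rho X/\sigma+o_P(1)\quad\text{uniformly on }2\mathcal S .
\]
By \eqref{mgf} and Lemma~\ref{conc}, the law of this quantity under $\Pi_2$ converges weakly to $\mathcal N(0,1)$, in probability. In particular, the density $d\Pi_1/d\Pi_2=\lambda/\beta$ tends to one in $\Pi_2$-probability. The total variation distance $\int(1-\lambda/\beta)_+\,d\Pi_2$ therefore tends to zero, and the same normal limit holds under $\Pi_1$.

The posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $\log\lambda$ are thus $\log\beta\pm\Phi^{-1}(1-\alpha/2)\sigma+o_P(\sigma)$. Exponentiating gives the stated endpoints, which lie on opposite sides of $\beta$ with probability tending to one. Finally, $\sigma^{-1}\log(\beta/\lambda_0)\rightsquigarrow\mathcal N(0,1)$ by Theorem~\ref{clt}, so the interval covers $\lambda_0$ with probability tending to $1-\alpha$.
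\end{proof}

\end{document}
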